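# A convolution rule for K-approximation sets, with approximation schemes for dynamic programs of exponential degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The calculus of K-approximation functions yields FPTASes for dynamic programs (DPs) built from sums, shifts, minima and maxima. It does not cover DPs that convolve previously computed functions with one another, because each such step may square the approximation ratio. We prove a rule that avoids this loss. Every finitely supported distribution on the integers can be rounded to $O((r+\log N)^4/\epsilon^2)$ atoms so that both tails of all its convolution powers up to the $N$-th are preserved, with relative error $\epsilon$ and additive error $2^{-r}$. We obtain a deterministic scheme with the same guarantee for the normalized value of every DP built from sums and convolutions, in time polynomial in the input size, $r$ and $1/\epsilon$. Dropping the additive term makes the problem NP-hard. As an application, we approximate the probability that a probabilistic pushdown automaton with positive step costs terminates within a budget given in binary. Finally, we classify all subsets of five natural operations on distribution functions. Three maximal subsets admit fully polynomial additive schemes, and every subset outside them is #P-hard to approximate.

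**Keywords:** Dynamic programming, FPTAS, K-approximation sets and functions, convolution, probabilistic pushdown automata.

## 1 Introduction

**Automatic generation of FPTASes.** Alon and Halman [AH19] give a general framework for approximating DPs whose stages are monotone functions of one integer. Their algorithm replaces each stage by a short step function. Their Condition 3 keeps the error under control: a stage evaluated on $L$-approximations of earlier stages must return an $L$-approximation. They verify it by the calculus of K-approximation functions [HKL+14], which has rules for summation, composition, minimization and maximization.

**The missing rule.** In the counting applications of [AH19], an approximated function is convolved only with an exactly known one. If both factors are approximated, their errors multiply. The recursion $z_t=z_{t-1}*z_{t-1}$ may therefore turn a ratio $K$ into $K^{2^T}$ within $T$ stages. Such recursions arise whenever a random cost is specified hierarchically, as in compound distributions, branching processes and programs with procedure calls. We ask whether convolution can nevertheless be added to the calculus, and which other operations can be used together with it.

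**Our results.** Convolution can be added, provided that one changes the rounding and gives up minimization and maximization.

1. *A convolution rule* (Theorem 2.3). We keep a geometric set of quantiles at both ends of a distribution and round to it without changing the mean. The resulting error does not accumulate under exponentially many self-convolutions.
2. *An approximation scheme* (Theorem 3.1). For any DP built from sums and convolutions, we approximate the normalized value with relative error $\epsilon$ and additive error $2^{-r}$, deterministically and in time polynomial in the input size, $r$ and $1/\epsilon$. This is an FPTAS whenever the normalized value is at least $2^{-\mathrm{poly}}$. Without such a restriction, even a factor of 2 is NP-hard (Proposition 3.3).
3. *Recursive models* (Theorem 3.4). The same error guarantee holds for the cost distribution of stochastic grammars and probabilistic pushdown automata with positive integer costs, for a budget given in binary.
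4. *A classification* (Theorem 4.1). We consider convolution, pointwise minimum and maximum, and the minimum and maximum of independent random variables. For each of the 32 subsets we determine whether additive approximation is in polynomial time or #P-hard.

Table 1: Applications. Each quantity is approximated with relative error $\epsilon$ and additive error $2^{-r}$.

| | Quantity | Assumption | Section |
|---|---|---|---|
| 1 | Normalized coefficient sum of a univariate arithmetic circuit of any degree | Positive coefficients, no subtraction | 3.2 |
| 2 | Fraction of feasible $n$-tuples, with multiplicities in binary | None | 3.3 |
| 3 | Distribution of the total cost of a stochastic grammar or branching process | Rule costs at least 1 | 3.4 |
| 4 | Probability that a probabilistic pushdown automaton terminates within a budget | Step costs at least 1 | 3.4 |

**Previous approaches.** Deterministic FPTASes are known for counting knapsack solutions [ŠVV12] and for tails of sums of independent random variables [LS14]. Convolution of approximated functions is used in [GMW18] and in the recent improvement [JPS26]; see also [CMMZ26]. These works treat explicitly listed summands, so they can afford to pay an error for each one. In our DPs the number of summands is random and may be exponential.

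For cost distributions of finite Markov chains, the exact threshold problem is PP-hard and PosSLP-hard [HK15], and lies in the counting hierarchy [HKL16]. For probabilistic pushdown automata without a budget, any nontrivial approximation of the termination probability is PosSLP-hard [EY09]. Direct simulation of a recursive program may take time proportional to the budget, and does not detect exponentially rare events. We know of no earlier polynomial-time scheme with our guarantee for problems 1, 3 and 4, even a randomized one.

Approximations of convolution powers that are uniform in the exponent go back to Kolmogorov [AZ88], with infinitely divisible laws as approximants. Sparse covers for sums of integer random variables [DKS16] require the summands to have a small range. Neither gives a small-support approximation of an arbitrary summand.

**Our approach.** The rounding is assembled from known ideas. Geometric grids underlie K-approximation sets. Mean-preserving rounding is classical in risk theory [Ger82] and is used in stochastic optimization [LY13]. Its counterpart for convex DPs is linear interpolation [HKL+14].

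The new ingredient is the analysis. We promote a random subset of the summands to slightly higher quantiles. The subset is large enough that its gain dominates all rounding errors, at every scale simultaneously. It is also small enough that the promoted sample is statistically almost indistinguishable from the original one. The second fact is proved by a moment bound on the likelihood ratio, as in differential privacy [ACG+16]. A Lindeberg-type replacement argument then charges each stage of the DP once, however often that stage is used.

**Organization of the paper.** Section 2 proves the convolution rule. Section 3 gives the model, the algorithm and the applications. Section 4 contains the classification.

## 2 K-approximation sets and convolution

**Notation.** A *distribution* is a finitely supported probability measure on $\mathbb Z$, which we identify with its cumulative distribution function (CDF). We write $F*G$ for convolution, $F^{*N}$ for the $N$-th convolution power, and $d_{TV}$ for total variation distance. A *half-line* is a set of the form $(-\infty,x]$ or $[x,\infty)$. A function $\tilde\varphi$ is a *$K$-approximation* of $\varphi$ if $\varphi\le\tilde\varphi\le K\varphi$. Logarithms are in base two.

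Being a $K$-approximation is not enough for our purpose, even when $K$ is very close to 1. Let $F$ and $G$ be supported on $\{0,1\}$, with masses $\frac12$ and $\frac12+2^{-k}$ at 0. Then $G$ is a $(1+2^{1-k})$-approximation of $F$. After $3k$ squarings, the means differ by $2^{2k}$ and the standard deviations are below $2^{3k/2}$. Hence the two CDFs differ by $1-O(2^{-k})$ at some point.

**Definition 2.1** *Distributions $F,G$ are* $(\epsilon,\eta)$-close *if, for every half-line $A$,*
$$\Pr\nolimits_F[A]\le e^\epsilon\Pr\nolimits_G[A]+\eta\qquad\text{and}\qquad \Pr\nolimits_G[A]\le e^\epsilon\Pr\nolimits_F[A]+\eta .$$

The following properties are immediate from the definition.

**Proposition 2.2** *Let $0<\epsilon\le1$.*

1. *If $H_{t-1}$ and $H_t$ are $(\epsilon/T,\eta)$-close for $t=1,\dots,T$, then $H_0$ and $H_T$ are $(\epsilon,3T\eta)$-close.*
2. *Closeness is preserved by a common translation, and by mixing close pairs with common weights.*
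3. *If $F,G$ are $(\epsilon,\eta)$-close and $d_{TV}(F,F')+d_{TV}(G,G')\le\tau$, then $F',G'$ are $(\epsilon,\eta+3\tau)$-close.*

Given a rational $0<\epsilon\le1$ and positive integers $r,h$, put
$$s=r+h+3,\qquad \delta=1/\lceil 1296\,s^3/\epsilon^2\rceil,\qquad M=2s/\delta .\tag{1}$$
Define masses $m_1,\dots,m_M$ that sum to 1 by
$$m_c=m_{M+1-c}=\frac{\delta(1+\delta)^{c-1}}{2\big((1+\delta)^{M/2}-1\big)},\qquad c=1,\dots,M/2 .$$
Let $u_0=0$ and $u_c=m_1+\dots+m_c$. We call $(u_{c-1},u_c]$ *cell $c$*. Since $(1+\delta)^{M/2}\ge2^s$, we have
$$m_1+m_2=m_{M-1}+m_M\le 2^{-s}.\tag{2}$$
For $u\in[0,1]$, let $Q(u)$ be the least point $x$ in the support of $F$ with $F(x)\ge u$.

**Algorithm 1** Compression that is stable under convolution

```
1: Function ConvCompress(F, ε, r, h)
2:   g_c ← Q(u_c) for c = 0,…,M;   W ← {g_0,…,g_M}
3:   for every atom x of F outside W do
4:       let a < x < a' be the neighbors of x in W
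5:       move a fraction (x−a)/(a'−a) of its mass to a', and the rest to a
6:   end for
7: return the resulting distribution on W
```

**Theorem 2.3 (Convolution rule)** *Let $F$ be any distribution and let $\hat F=\mathrm{ConvCompress}(F,\epsilon,r,h)$. Then $\hat F$ has at most $M+1=O((r+h)^4/\epsilon^2)$ atoms, all in the support of $F$. For every integer $0\le N\le2^h$, the distributions $\hat F^{*N}$ and $F^{*N}$ are $(\epsilon,2^{-r})$-close.*

The bound does not depend on the size or the diameter of the support of $F$.

We first set up a coupling. Fix $1\le N\le 2^h$ and let
$$\gamma_c=\min\Big\{1,\,2\sqrt{s/(Nm_c)}\Big\},\qquad \phi_c=\gamma_cm_c=\min\Big\{m_c,\,2\sqrt{sm_c/N}\Big\}.$$
Read cell indices modulo $M$. Consecutive masses $m_c$ differ by a factor of at most $1+\delta$, including the pair $m_M,m_1$. The same therefore holds for the $\phi_c$.

Independently for $i=1,\dots,N$, perform the following experiment.

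- Draw $U_i$ uniformly from $(0,1]$, let $c$ be its cell, and put $X_i=Q(U_i)$. Then $g_{c-1}\le X_i\le g_c$.
- Draw $\hat X_i\in\{g_{c-1},g_c\}$ with $E[\hat X_i\mid U_i]=X_i$.
- Independently of the rounding, *promote* $i$ with probability $\gamma_c$. If $i$ is promoted, draw $U_i^+$ uniformly from cell $c+2$. Otherwise put $U_i^+=U_i$.

Let $S=\sum_i X_i$, $\hat S=\sum_i\hat X_i$ and $S^+=\sum_i Q(U_i^+)$. The laws of $S$ and $\hat S$ are $F^{*N}$ and $\hat F^{*N}$.

**Lemma 2.4 (Promotion dominates rounding)** $\Pr[\hat S>S^+]\le2^{h-s+1}$.

*Proof.* Let $\Delta_c=g_c-g_{c-1}$, and let $A_c$ be the number of indices promoted from cell $c$. Let $R_c$ be the sum of $\hat X_i-X_i$ over the indices in cell $c$ that are not promoted.

By (2), with probability at least $1-2^{h-s}$ no $U_i$ lies in cell $M-1$ or $M$. On this event no promotion wraps around. An index promoted from cell $c-1$ then has $\hat X_i\le g_{c-1}$ and $Q(U_i^+)\ge g_c$, so it gains at least $\Delta_c$. Hence
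$$S^+-\hat S\ \ge\ \sum_{c=2}^{M-1}\Delta_cA_{c-1}-\sum_{c=1}^MR_c.\tag{3}$$

If $\gamma_c=1$ or $\Delta_c=0$, then $R_c=0$. Consider any other cell $c$. It satisfies $Nm_c>4s$. So there are fewer than $N$ such cells, and by (2) each has $3\le c\le M-2$.

Write $R_c/\Delta_c-A_{c-1}=\sum_iY_i$, where

- $Y_i=(\hat X_i-X_i)/\Delta_c$ if $i$ lies in cell $c$ and is not promoted,
- $Y_i=-1$ if $i$ is promoted from cell $c-1$,
- $Y_i=0$ otherwise.

The $Y_i$ are independent. Put $\theta=\gamma_c<1$. In the first case, given $U_i$, the variable $Y_i$ has mean zero and ranges over an interval of length 1. By Hoeffding's lemma, the conditional expectation of $e^{\theta Y_i}$ is at most $e^{\theta^2/8}\le1+\theta^2/4$. The second case has probability $\phi_{c-1}\ge\theta m_c/(1+\delta)$. Since $(1-e^{-\theta})/(1+\delta)\ge\theta/2$, we get
$$E\,e^{\theta Y_i}\le1+\frac{m_c\theta^2}4-\phi_{c-1}(1-e^{-\theta})\le1-\frac{m_c\theta^2}4=1-\frac sN .$$
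Markov's inequality gives $\Pr[R_c>\Delta_cA_{c-1}]\le e^{-s}$. A union bound and (3) yield $\Pr[\hat S>S^+]\le2^{h-s}+Ne^{-s}\le2^{h-s+1}$. □

**Lemma 2.5 (Promotion is hard to detect)** *For every set $A\subseteq\mathbb Z$,*
$$\Pr[S^+\in A]\le e^\epsilon\Pr[S\in A]+e^{-s}\qquad\text{and}\qquad\Pr[S\in A]\le e^\epsilon\Pr[S^+\in A]+e^{-s}.$$

*Proof.* The density of $U_i^+$ is $1+\beta$, where $\beta$ equals $(\phi_{c-2}-\phi_c)/m_c$ on cell $c$. On that cell,
$$|\beta|\le\big((1+\delta)^2-1\big)\gamma_c\le3\delta\gamma_c .$$
Thus $E\beta(U_i)=0$. Since $Nm_c\gamma_c^2\le4s$,
$$N\,E\beta(U_i)^2\le9\delta^2\cdot4s\cdot M=72\,\delta s^2 .$$

Let $q$ be a real number with $1\le|q|\le3s/\epsilon$. By (1), $|q\beta|\le1/10$. Taylor's theorem gives $(1+\beta)^q\le1+q\beta+2q^2\beta^2$, because $|q(q-1)|/2\le q^2$ and $(1+y)^{q-2}\le e^{6|q\beta|}\le2$ for $|y|\le|\beta|$. The likelihood ratio $\Lambda=\prod_i(1+\beta(U_i))$ therefore satisfies
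$$E\Lambda^q\le\exp(144\,q^2\delta s^2)\le\exp(1296\,\delta s^4/\epsilon^2)\le e^s .$$

We have $\Pr[S^+\in A]=E[\Lambda\mathbf 1_{S\in A}]$. Taking $q=2s/\epsilon$, so that $q+1\le 3s/\epsilon$, we obtain
$$E[\Lambda\mathbf 1_{\Lambda>e^\epsilon}]\le e^{-q\epsilon}E\Lambda^{q+1}\le e^{-s},\qquad\Pr[\Lambda<e^{-\epsilon}]\le e^{-q\epsilon}E\Lambda^{-q}\le e^{-s}.$$
The first bound gives the first claim, and the second bound gives the second. □

*Proof of Theorem 2.3.* The claims about the support hold by construction, and the case $N=0$ is trivial. For $N\ge1$ and every $x$, the two lemmas give
$$\Pr[\hat S\ge x]\le\Pr[S^+\ge x]+2^{h-s+1}\le e^\epsilon\Pr[S\ge x]+e^{-s}+2^{h-s+1},$$
$$\Pr[S\le x]\le e^\epsilon\Pr[S^+\le x]+e^{-s}\le e^\epsilon\Pr[\hat S\le x]+e^\epsilon2^{h-s+1}+e^{-s}.$$
Both additive terms are at most $2^{h-s+3}=2^{-r}$.

The masses $m_c$ are symmetric, and the lemmas used only that $g_{c-1}\le Q\le g_c$ on cell $c$. We may therefore repeat the argument with moves from cell $c$ to cell $c-2$. This produces a sum $S^-$ that satisfies Lemma 2.5 and $\Pr[\hat S<S^-]\le2^{h-s+1}$. The remaining two inequalities follow in the same way. □

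## 3 Model and approximation scheme

### 3.1 Our model

A *convolution DP* is a sequence of nondecreasing functions $z_1,\dots,z_T:\mathbb Z\to\mathbb R^+$. Each is given by one of the following equations, where $j,k<t$ and $j=k$ is allowed:
$$z_t(x)=a\cdot\mathbf 1[x\ge w],\qquad z_t=z_j+z_k,\qquad z_t(x)=\sum_y\big(z_j(y)-z_j(y-1)\big)z_k(x-y).\tag{4}$$
The positive rational numbers $a$ and the integers $w$ are given in binary. Scaling and shifting are convolutions with a stage of the first kind. We write $Z_t=\lim_{x\to\infty}z_t(x)$ and $F_t=z_t/Z_t$.

Equivalently, (4) is an arithmetic circuit with inputs $a\xi^w$ and gates $+$ and $\times$. The value $z_t(x)$ is the sum of the coefficients of $\xi^y$ over $y\le x$, and $Z_t$ is the value of gate $t$ at $\xi=1$.

**Main differences from the model of [AH19].** The third equation in (4) violates their Condition 3. It also violates their weaker Condition 5, which lets the exponent of the error grow additively but not double. Moreover, the ratio of the largest to the smallest positive value of $z_t$ may be doubly exponential, contrary to their Condition 2. The parameter $r$ will take the place of that condition.

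### 3.2 The approximation scheme

After normalization, the three equations say that $F_t$ is a point mass, the mixture $p_tF_j+(1-p_t)F_k$ with $p_t=Z_j/(Z_j+Z_k)$, or the convolution $F_j*F_k$.

Let $r'=r+\lceil\log 6T\rceil$. Let $M$ be given by (1) for the parameters $(\epsilon/T,r',T)$, and let $b=2T+r'+\lceil\log(M+1)\rceil+4$.

**Algorithm 2** Approximation scheme for convolution DPs

```
1: Function ConvDP(ε, r)
2:   for t = 1,…,T do
3:       compute an estimate Z~_t of Z_t in floating point, with b significant bits
4:       if stage t is a sum, compute p~_t ≈ Z~_j/(Z~_j + Z~_k) to b binary places
5:       G'_t ← the point mass at w, or p~_t F~_j + (1−p~_t) F~_k, or F~_j * F~_k
6:       F~_t ← ConvCompress(G'_t, ε/T, r', T)
7:       round the masses of F~_t down to multiples of 2^(−b); add the deficit to one atom
8:   end for
9: return F~_T and Z~_T
```

**Theorem 3.1** *For every convolution DP, $0<\epsilon\le1$ and integer $r\ge1$, Algorithm 2 returns a distribution $\tilde F_T$ that is $(\epsilon,2^{-r})$-close to $F_T$. It also returns a floating-point number $\tilde Z_T$ with $|\ln(\tilde Z_T/Z_T)|\le\epsilon$. Up to a logarithmic factor, it performs $O(T^5(T+r)^8/\epsilon^4)$ arithmetic operations, on numbers whose length is polynomial in the input size, $r$ and $1/\epsilon$.*

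*Proof.* We begin with the numerical errors. Let $\lambda=2^{1-b}$. Each floating-point operation changes the natural logarithm of its result by at most $\lambda$. By induction,
$$|\ln(\tilde Z_t/Z_t)|\le(2^t-1)\lambda,$$
which is at most $\epsilon$ by the choice of $b$. The weight $p_t$ is a $\frac14$-Lipschitz function of $\ln Z_j-\ln Z_k$, so $|\tilde p_t-p_t|\le2^T\lambda$.

Let $G_t$ be defined like $G'_t$, but with the exact weight $p_t$. Then $d_{TV}(G_t,G'_t)\le2^T\lambda$. Line 7 changes the distribution by at most $(M+1)2^{-b}$ in total variation. Taking $N$-th convolution powers multiplies these distances by at most $N$. By the choice of $b$,
$$3\cdot2^T\big(2^T\lambda+(M+1)2^{-b}\big)\le2^{-r'}.$$
Theorem 2.3 and Proposition 2.2(3) now show that
$$G_t^{*N}\text{ and }\tilde F_t^{*N}\text{ are }(\epsilon/T,\,2^{1-r'})\text{-close for all }0\le N\le2^T.\tag{5}$$

We next replace the stages one at a time. Let $H_t$ be the last stage of the normalized DP in which stages $1,\dots,t$ are replaced by $\tilde F_1,\dots,\tilde F_t$. Later stages keep their equations and their exact weights. Then $H_0=F_T$ and $H_T=\tilde F_T$. Moreover, $H_{t-1}$ is obtained from $H_t$ by using $G_t$ in place of $\tilde F_t$ at stage $t$.

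To sample from either $H_{t-1}$ or $H_t$, grow a random tree from a root labeled $T$. A node whose label exceeds $t$ gets two children if its stage is a convolution, and one randomly chosen child if it is a mixture. All other nodes are leaves. Draw an independent value at each leaf from the distribution of its stage, and add these values.

Let $N$ be the number of leaves labeled $t$, and let $y$ be the sum of the values at the other leaves. Labels decrease along the tree, so $N\le2^T$. The law of $(N,y)$ is the same for $H_{t-1}$ and $H_t$. Given $(N,y)$, the two outputs have laws $G_t^{*N}$ and $\tilde F_t^{*N}$, both translated by $y$.

By (5) and Proposition 2.2(2), $H_{t-1}$ and $H_t$ are $(\epsilon/T,2^{1-r'})$-close. Proposition 2.2(1) then gives the claimed accuracy, since $3T\cdot2^{1-r'}\le2^{-r}$.

We turn to the running time. Each $G'_t$ has $O(M^2)$ atoms, where $M=O(T^2(T+r)^4/\epsilon^2)$. Sorting and scanning them takes $O(M^2\log M)$ operations. By induction, every atom of $\tilde F_t$ lies in the support of $F_t$, and so has polynomial length. The stored masses have $b$ bits. The numbers $u_c$ and the floating-point exponents also have polynomial length. □

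**Corollary 3.2** *Given a convolution DP and an integer $B$, one can decide in polynomial time whether $z_T(B)=0$. If $z_T(B)>0$, one can compute a floating-point $(1+\epsilon)$-approximation of it in time polynomial in the input size, $1/\epsilon$ and $\log(Z_T/z_T(B))$.*

*Proof.* The least atom of $F_T$ is found by evaluating (4) over the $(\min,+)$ semiring. This decides whether $z_T(B)=0$.

Otherwise, assume $\epsilon\le1/2$ and run Algorithm 2 with $r=1,2,4,\dots$ until $\tilde F_T(B)\ge2^{-r}/\epsilon$. This happens at the latest when $2^{-r}\le\epsilon F_T(B)/4$. At that point
$$e^{-\epsilon}(1-\epsilon)\tilde F_T(B)\le F_T(B)\le(e^\epsilon+\epsilon)\tilde F_T(B).$$
Thus $\tilde Z_T\tilde F_T(B)$ is within a factor $1+O(\epsilon)$ of $z_T(B)$. Rescaling the estimate and $\epsilon$ finishes the proof. □

The dependence on $\log(Z_T/z_T(B))$ cannot be removed.

**Proposition 3.3** *It is NP-hard to approximate $z_T(B)$ within a factor of 2 in a convolution DP, with the output given in floating point.*

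*Proof.* Take a knapsack instance with volumes $v_i$, profits $\pi_i$, capacity $B$ and optimal value OPT. Let $K=2^{n+3}$. By repeated squaring, $\prod_{i=1}^n(1+K^{\pi_i}\xi^{v_i})$ has a convolution DP of polynomial size. Its value satisfies $K^{\mathrm{OPT}}\le z_T(B)\le2^nK^{\mathrm{OPT}}$. An estimate within a factor of 2 therefore determines OPT. □

### 3.3 First example: counting n-tuples with multiplicities

In problem 4 of [AH19], one chooses an element from each of the sets $X_1,\dots,X_n$ and counts the choices whose sum is at least $B$. Suppose now that $X_i$ occurs $N_i$ times, with $N_i$ given in binary. The polynomial $\prod_i\big(\sum_{x\in X_i}\xi^x\big)^{N_i}$ has a convolution DP with $T=O(\sum_i(|X_i|+\log N_i))$ stages. The fraction of feasible tuples is an upper tail of $F_T$, so Theorem 3.1 approximates it.

### 3.4 Second example: recursive probabilistic programs

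A *cost grammar* consists of a set $V$ of nonterminals, a start symbol, and rules $A\to\alpha$, where $\alpha$ is a string of at most two nonterminals. Each rule has a rational weight $p>0$ and an integer cost $w\ge1$. The weight of a derivation tree is the product of the weights of its rules, and its cost is the sum of their costs. Let $z(B)$ be the total weight of the trees from the start symbol that cost at most $B$.

We call the grammar *subprobabilistic* if all finite trees from the start symbol have total weight at most 1. This holds for stochastic grammars, and hence for multi-type branching processes with at most two offspring.

**Theorem 3.4** *Given a subprobabilistic cost grammar, a positive integer $B$ in binary, $0<\epsilon\le1$ and $r\ge1$, one can compute $\tilde z$ with*
$$z(B)\le e^\epsilon\tilde z+2^{-r}\qquad\text{and}\qquad\tilde z\le e^\epsilon z(B)+2^{-r}$$
*deterministically, in time polynomial in the input size, $r$ and $1/\epsilon$. The same holds for the probability that a probabilistic pushdown automaton with positive integer step costs empties its stack at total cost at most $B$.*

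*Proof.* We decompose trees by Strahler number, as in [EKL10]. A leaf has Strahler number 0, and a unary node inherits the number of its child. A binary node gets the larger of its children's numbers, plus one if they are equal. A tree with number $k$ has at least $2^k$ leaves.

The *spine* of a tree with number $k$ is the path formed by its nodes with number $k$. It ends at a leaf if $k=0$, and otherwise at a node whose two children have number $k-1$.

Let $\ell=\lceil\log(B+1)\rceil$. Call a tree *short* if its number is at most $\ell$ and the spine of each of its subtrees has fewer than $2^\ell$ edges. A tree of cost at most $B$ has at most $B$ nodes, so it is short.

Let $y_A^k$ be the sum of $\text{weight}\cdot\xi^{\text{cost}}$ over the short trees with root $A$ and number $k$. Let $y_A^{<k}=\sum_{j<k}y_A^j$. In the following sums, $p$ and $w$ belong to the rule being summed over, and $\varnothing$ is the empty string:
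$$e_A^0=\sum_{A\to\varnothing}p\xi^w,\qquad e_A^k=\sum_{A\to CD}p\xi^w\,y_C^{k-1}y_D^{k-1}\quad(k\ge1),$$
$$(P_k)_{A,C}=\sum_{A\to C}p\xi^w+\sum_{A\to CD}p\xi^w\,y_D^{<k}+\sum_{A\to DC}p\xi^w\,y_D^{<k}.$$
The matrix $P_k$ accounts for one edge of the spine together with the subtree hanging from it. The vector $e^k$ accounts for the end of the spine. The decomposition along the spine is unique, so
$$y^k=\sum_{i<2^\ell}P_k^i\,e^k=\prod_{j=0}^{\ell-1}\big(I+P_k^{2^j}\big)\,e^k .$$

By repeated squaring, these equations give a circuit of polynomial size for $\sum_{k\le\ell}y_A^k$, where $A$ is the start symbol. If this polynomial is identically zero, return 0. Otherwise delete the identically zero gates to obtain a convolution DP. It counts each short tree exactly once, so $z_T(B)=z(B)$ and $Z_T\le1$. Apply Theorem 3.1 with parameters $\epsilon/2$ and $r+1$, and return $\tilde z=\tilde Z_T\tilde F_T(B)$.

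For pushdown automata we use the standard triple construction [EKM06, EY09]. As usual, each transition replaces the top stack symbol by at most two symbols. Introduce a nonterminal $[uXv]$ for all control states $u,v$ and stack symbols $X$. The three kinds of transitions give the following rules, for all $v$ and $u''$:
$$\begin{array}{lcl}
uX\to u' &\text{gives}& [uXu']\to\varnothing,\\
uX\to u'Y &\text{gives}& [uXv]\to[u'Yv],\\
uX\to u'YY' &\text{gives}& [uXv]\to[u'Yu''][u''Y'v].
\end{array}$$
Each rule has the probability and the cost of its transition. The trees of $[uXv]$ correspond bijectively to the runs from $uX$ that empty the stack in state $v$, and the bijection preserves weight and cost. These runs are disjoint events, so the grammar is subprobabilistic. We sum the estimates over $v$, after increasing $r$ by the logarithm of the number of control states. □

## 4 Which rules can be combined

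We now consider DPs whose stages are CDFs. Three *basic* operations are always allowed: point masses, shifts by an integer, and mixtures with a rational weight. There are five optional operations on two earlier stages $F$ and $G$.

| Operation | Result | Meaning |
|---|---|---|
| CONV | $F*G$ | sum of independent costs |
| MAX | $\max\{F,G\}$ | best choice, given the budget |
| MIN | $\min\{F,G\}$ | worst choice, given the budget |
| AND | $FG$ | maximum of independent costs |
| OR | $F+G-FG$ | minimum of independent costs |

For a set $\Gamma$ of optional operations, a *$\Gamma$-DP* is a DP that uses only basic operations and operations in $\Gamma$.

**Theorem 4.1** *Suppose that $\Gamma$ is contained in one of the sets*
$$\{\mathrm{CONV}\},\qquad\{\mathrm{MIN},\mathrm{MAX},\mathrm{OR}\},\qquad\{\mathrm{MIN},\mathrm{MAX},\mathrm{AND}\}.$$
*Then the value $F_T(B)$ of a $\Gamma$-DP can be approximated within additive error $\epsilon$, deterministically and in time polynomial in the input size and $1/\epsilon$. For every other $\Gamma$, approximation within additive error $1/3$ is #P-hard under Turing reductions.*

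We use Theorem 3.1 of [AH19] in the following form. Consider a DP whose stages are monotone nonnegative functions on integer intervals. Suppose that the interval lengths, and the ratio of the largest to the smallest positive value, are at most exponential in the input size. Suppose also that each equation can be evaluated in polynomial time and maps $L$-approximations of earlier stages to an $L$-approximation, for every $L\ge1$. Then the last stage admits an FPTAS.

*Proof.* The reflection $F(x)\mapsto1-F(-x-1)$ negates the underlying random variable. It preserves the class of basic operations and CONV, exchanges MIN with MAX, and exchanges AND with OR. It also preserves additive errors.

*The tractable cases.* The case $\{\mathrm{CONV}\}$ follows from Theorem 3.1 with $r=\lceil\log(1/\epsilon)\rceil+1$, after rescaling $\epsilon$. By reflection, it remains to treat $\{\mathrm{MIN},\mathrm{MAX},\mathrm{OR}\}$, for which we check the hypotheses above.

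All supports lie in $[-D,D]$, where $D$ is the sum of the absolute values of the input integers. Since $\mathrm{OR}(a,a')\ge\max\{a,a'\}$, every positive value is at least the product of all nonzero mixture coefficients in the DP. These give the two exponential bounds.

Extend OR to nonnegative arguments by truncating them at 1. It is then nondecreasing and satisfies $\mathrm{OR}(La,La')\le L\cdot\mathrm{OR}(a,a')$ for $L\ge1$. Indeed, if $La,La'\le1$, the left side is $L(a+a')-L^2aa'$. Otherwise the left side is 1 and the right side is at least 1. The other operations are covered by the calculus of [HKL+14]. To keep the numbers short, we round stored values up to polynomially many significant bits, which costs a negligible factor per stage.

*The hard cases.* Any other $\Gamma$ contains both AND and OR, or contains CONV and one further operation. Let $v_1,\dots,v_n,C$ be an instance of counting knapsack solutions, a #P-hard problem (see [ŠVV12]). Let $X$ be the sum of a uniformly random subset of the $v_i$. The CDF of $X$ is built with basic operations, and it suffices to compute $p=\Pr[X\le C]$. Below, $\tau$ denotes an odd multiple of $2^{-n-1}$.

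Suppose that $\mathrm{AND},\mathrm{OR}\in\Gamma$, and let $\tau\in(0,1)$. Mix the law of $X$, with weight $\frac12$, with the distribution that has mass $1-\tau$ at $C$ and mass $\tau$ at $C+1$. The resulting CDF has value $\frac12+d$ at $C$, where $d=(p-\tau)/2$ and $|d|\ge2^{-n-2}$. We amplify this bias, in the manner of [Val84], by iterating
$$F\leftarrow\tfrac12\mathrm{AND}\big(\mathrm{OR}(F,F),\mathrm{OR}(F,F)\big)+\tfrac12\mathrm{OR}\big(\mathrm{AND}(F,F),\mathrm{AND}(F,F)\big)=3F^2-2F^3 .$$
Each round replaces $d$ by $d(\frac32-2d^2)$. This keeps the sign, never decreases $|d|$, and multiplies $|d|$ by at least $1.18$ while $|d|\le0.4$. After $O(n)$ rounds, an estimate with additive error $1/3$ reveals whether $p>\tau$. Binary search on $\tau$ finds $p$.

Suppose finally that $\Gamma$ contains CONV and one further operation. By reflection we may assume that this operation is MIN or AND. Applied to a CDF and the point mass at 0, either one truncates the random variable from below at 0. We can thus build the law of $Y_C=\max\{X-C,0\}$.

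The variable $Y_C$ lies in $[0,R]$, where $R=\sum_iv_i$, and its mean is a multiple of $2^{-n}$. Let $N$ be the least power of two with $N\ge10R^22^{2n+2}$. Build the sum of $N$ independent copies of $Y_C$ by $\log N$ convolutions. By Chebyshev's inequality, its CDF at $N\tau$ is at least $0.9$ if $EY_C<\tau$, and at most $0.1$ if $EY_C>\tau$. Binary search therefore finds $EY_C$ exactly. The same procedure finds $EY_{C+1}$, and
$$EY_C-EY_{C+1}=\Pr[X>C]=1-p. \qquad\square$$

## 5 Concluding remarks and future research

The calculus of K-approximation functions charges an error every time a function is used. Theorem 2.3 gives a way to charge a function once for exponentially many independent uses. By Theorem 4.1, this cannot be combined with the minimization or maximization rule unless #P can be computed in polynomial time.

The running time in Theorem 3.1 is a polynomial of high degree, and we have not tried to optimize it. The first parameter to improve is the support size in Theorem 2.3. Its dependence on $\epsilon$ is quadratic, while the case $N=1$ only forces a linear one. It would also be interesting to find natural subclasses in which Proposition 3.3 does not apply and the additive term can be dropped. One candidate is counting walks of bounded length in a weighted digraph with cycles, where the answer may be doubly exponential.
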